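# Randomized Concurrent Set Union under an Oblivious Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The concurrent set union algorithm of Jayanti and Tarjan links trees according to a random order of the nodes. Its work per operation grows only logarithmically with the number $p$ of processes, provided that the unions take effect in an order independent of the node order. We ask what the algorithm costs if this assumption is replaced by the usual one, that the operations and the schedule are fixed before the random choices are made. For two-try splitting, the answer is $\sqrt p$ steps per operation in the worst case, up to polylogarithmic factors. Counting each access to a parent pointer as a step, we construct a fixed instance with about $p^{3/2}$ nodes and operations on which either one-try or two-try splitting takes $\sqrt p/\mathrm{polylog}\,p$ steps per operation, with probability $1-o(1)$. Conversely, with two-try splitting, any $m$ operations on $n$ nodes take $O(m\sqrt p\log^2 n)$ expected work, even if the adversary sees all past accesses to parent pointers.

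## 1 Introduction

In the *disjoint set union problem*, we maintain a partition of $n$ elements under operations that merge two sets or test whether two elements share a set. The standard solution stores each set as a rooted tree. *Randomized linking* [GKLT14] orders the nodes at random once and for all, and merges two trees by making the smaller root a child of the larger. A link then changes only one word of memory, which makes the method attractive for concurrent use [AFK19].

Jayanti and Tarjan [JT16], building on work of Anderson and Woll [AW91], turned this method into a wait-free algorithm. For $m$ operations by $p$ processes, with the compaction rule called *two-try splitting*, they proved an expected work bound of

$$O\left(m\left(\alpha\left(n,\frac{m}{np}\right)+\log\left(\frac{np}{m}+1\right)\right)\right),$$

where $\alpha$ is an inverse of Ackermann's function. The proof assumes that the linearization order of the unions is independent of the node order.

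In the journal version [JT21] they gave other linking rules that avoid this assumption. They also showed that the original rule needs some assumption: a scheduler that sees the outcomes of comparisons before the processes act on them can force $\Omega(m\sqrt p)$ work. This leaves the impression that it suffices to keep the node order secret. The standard way to express such secrecy is the *oblivious adversary*, who fixes the operations and the interleaving of steps in advance. But the number of steps in an operation depends on the node order, so even a fixed schedule need not fix the linearization order. Golab, Higham, and Woelfel [GHW11] showed, for other objects, that effects of this kind can help an oblivious adversary. We know of no bound for this algorithm against such an adversary that improves on the bounds for arbitrary linking, and of no polynomial lower bound.

We determine the worst-case cost up to polylogarithmic factors. For every large $p$, we give an oblivious instance of size polynomial in $p$ on which the work is

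$$m\sqrt p\,/\,\mathrm{polylog}\,p$$

with probability $1-o(1)$. This holds for both splitting rules of [JT16], with a step defined to be an access to a parent pointer. More generally, on a family of instances with $np/m$ up to about $p$, the cost per operation is $\sqrt{np/m}$ up to polylogarithmic factors or more, where the bound above has $\log(np/m)$. Thus an adversary who sees nothing can nearly match the lower bound of [JT21]. In the other direction, we prove that two-try splitting does

$$O(m\sqrt p\,\log^2 n)$$

expected work on every oblivious instance, with no independence assumption.

Both bounds come from one feature of the algorithm: a delayed process can link a root to a node that has stopped being a root. Such a node can be compared with many roots in succession, and this can produce links between nodes that are very close in the order. The upper bound limits the number of such links. The lower bound makes the data structure compute, by means of timing, where to attempt them.

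Section 2 states the algorithm and the model, and Section 3 proves the upper bound. The lower bound occupies the next four sections. Section 4 describes a card game that builds long paths, Section 5 shows how a fixed schedule can compute, Section 6 makes the algorithm play the game, and Section 7 reuses processes without destroying the paths. Section 8 contains some remarks.

## 2 The Algorithm and the Adversary

Each of $n\ge 2$ nodes $x$ has a fixed $x.id$ and a pointer $x.parent$, initially $x$. We write $x<y$ if $x.id<y.id$. Only the order of the ids matters, so we draw them independently from the exponential distribution with mean 1. The atomic instruction CAS$(X,y,z)$ replaces the contents of $X$ by $z$ if they equal $y$, and reports whether it did so. The algorithm of [JT16] is as follows.

```
FIND(x):
    u ← x
    loop
        do once (one-try splitting) or twice (two-try splitting)
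            v ← u.parent;  w ← v.parent
            if v = w then return v
            CAS(u.parent, v, w)
        u ← v

SAMESET(x, y):
    u ← x;  v ← y
    loop
        u ← FIND(u);  v ← FIND(v)
        if u = v then return true
        if u = u.parent then return false

UNITE(x, y):
    u ← x;  v ← y
    loop
        u ← FIND(u);  v ← FIND(v)
        if u = v then return
        if u < v then { if CAS(u.parent, u, v) then return }
        else { if CAS(v.parent, v, u) then return }
```

A *step* is a read or a CAS of a parent field. The *work* is the total number of steps. A successful CAS in UNITE is a *link*, and the links form the *union forest*. We use three facts from [JT16, Section 3]: the algorithm is linearizable and wait-free; ids increase along links; and a successful CAS in FIND replaces a parent by one of its proper ancestors in the union forest. In particular, a parent field never returns to an earlier value.

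An *oblivious instance* consists of a list of operations for each process and a sequence of process names, the *schedule*. Both are fixed before the ids are drawn. Each entry of the schedule makes the named process take its next step, if it has one. The schedule is long enough for all operations to finish.

Our upper bound allows a stronger adversary. A *history-based adversary* chooses which process moves next, and which operation an idle process begins, as a function of the steps taken so far, including their arguments and results. It does not see the ids. It learns the outcome of a comparison only when the resulting CAS is executed.

We write $\lg$ for the base-two logarithm.

## 3 Analysis without Independence

Fix a history-based adversary that issues at most $m$ operations. Call an execution of a CAS in UNITE a *match* between $u$ and $v$, whether or not it succeeds. The smaller node *loses* the match. After a match the loser is not a root. Hence *a root has never lost a match*.

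Let $\mathcal F_t$ consist of the first $t$ steps and the ids of all nodes that are non-roots after these steps. Let the *floor* of a root be the largest id of a node that has lost to it, or 0 if there is none.

**Lemma 3.1.** *Given $\mathcal F_t$, the ids of the roots are independent, and each is its floor plus an exponential variable of mean 1.*

*Proof.* The adversary and the algorithm depend on the ids only through the outcomes of matches. Thus a feasible sequence of $t$ steps occurs exactly when each of its matches has the recorded outcome. All losers are non-roots. Once their ids are fixed, the remaining constraints say that each root exceeds its floor. The lemma follows because the exponential distribution is memoryless. □

**Lemma 3.2.** *With probability at least $1-2n^{-3}$, for every node $x$, at most $\lceil 8\lg n\rceil$ nodes are ever the root of the tree containing $x$.*

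*Proof.* Let $u_0=x,u_1,\dots$ be these roots in order. Let $Z_i=\exp(-u_i.id)$ if $u_i$ exists, and $Z_i=0$ otherwise. At the moment $u_i$ becomes the root of the tree containing $x$, a path of links leads from $u_{i-1}$ to $u_i$. The floor of $u_i$ is therefore at least $u_{i-1}.id$. Lemma 3.1, applied at this moment, gives $E[Z_i]\le E[Z_{i-1}]/2$. Hence $E[Z_i]\le 2^{-i}$.

For $i=\lceil 8\lg n\rceil$, Markov's inequality bounds by $n^{-4}$ the probability that $u_i$ exists and has id at most $4\ln n$. The probability that any id exceeds $4\ln n$ is at most $n^{-3}$. Summing over $x$ gives the lemma. □

**Corollary 3.2.1.** *The expected number of finds and matches is $O(m\log n)$.*

*Proof.* If an iteration of the loop in SAMESET$(x,y)$ or UNITE$(x,y)$ does not return, the next iteration replaces $u$ or $v$ by a later root of the tree containing $x$ or $y$. Thus an operation does $O(\log n)$ iterations on the event of Lemma 3.2, and $O(n)$ in any case. □

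Let $\varepsilon=1/\sqrt p$. Call a link *short* if the ids of its ends differ by less than $\varepsilon$. Let $X$ be the number of short links.

**Lemma 3.3.** *$E[X]=O(\varepsilon m\log n)$.*

*Proof.* Whether step $t+1$ is a match, and between which two nodes, is determined by $\mathcal F_t$. The match can produce a link only if one of the two is a root. Given $\mathcal F_t$ and the other id, the id of this root has density at most 1, by Lemma 3.1. So the match produces a short link with conditional probability at most $2\varepsilon$. Now apply Corollary 3.2.1. □

The next lemma is deterministic. Its proof adapts the argument of [JT16, Theorem 5.1], using logarithmic levels like those in the analysis of naive linking [TvL84].

**Lemma 3.4.** *Let $F$ be the number of finds and $K$ the largest id. With two-try splitting, the work is $O((F+m+mK/\varepsilon+pX)\log n)$.*

*Proof.* Let $d_t(x)$ be the distance in the union forest from $x$ to its parent at time $t$, or 1 if $x$ is then a root. The *level* $\ell_t(x)=\lfloor\lg d_t(x)\rfloor$ is non-decreasing in $t$ and at most $\lg n$.

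A *visit* is an iteration of the outer loop of FIND that does not return. It moves from a node $u$ to a proper ancestor $v$. It lasts from the time $s$ of its first step until the time $t$ of the first step of the next iteration. The work is $O(F)$ plus a constant times the number of visits.

Call a node *tight* if its link to its parent in the union forest is short. Call a visit *inner* if both $u$ and $v$ are tight. The visits of an operation climb two paths in the union forest, each containing at most $K/\varepsilon+1$ nodes that are not tight. Hence each operation makes at most $4(K/\varepsilon+1)$ visits that are not inner.

We claim that every visit satisfies

$$d_t(u)\ge d_s(u)+d_s(v).$$

By the end of the first try, $u.parent$ has changed from its value at time $s$. So the value $v$ read in the second try was installed after $s$. By the end of the second try, some CAS has replaced $v$ by a node $w'$. The process doing that CAS read $w'$ from $v.parent$ after reading $v$ from $u.parent$, and thus after $s$. So $w'$ is at least $d_s(v)$ links above $v$, which is at least $d_s(u)$ links above $u$. This proves the claim.

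Write $\Delta(x)=\ell_t(x)-\ell_s(x)$. If $\ell_s(v)\ge\ell_s(u)$, the claim gives $\Delta(u)\ge\max\{1,\ell_s(v)-\ell_s(u)\}$. Whether or not $\ell_s(v)\ge\ell_s(u)$, it follows that

$$1+\ell_t(v)-\ell_s(u)\le 2\Delta(u)+\Delta(v).$$

Sum this inequality over a maximal run of consecutive inner visits in one find. The left side telescopes to at least the length of the run minus $\lg n$. Over all runs, the right sides total at most $2pX\lg n$, because each level increase of a tight node occurs during at most one visit of each process. The number of runs is at most $F$ plus the number of visits that are not inner. The lemma follows. □

**Theorem 3.5.** *Against any history-based adversary, and in particular on any oblivious instance, the algorithm with two-try splitting does $O(m\sqrt p\log^2 n)$ expected work.*

*Proof.* Combine Lemma 3.4 with Corollary 3.2.1, Lemma 3.3, and $E[K]=O(\log n)$. □

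## 4 Building Long Paths

We turn to the lower bound. Let $h$ be a large power of two, and set

$$L=(\lg h)^2,\qquad k=2L^3,\qquad D=Lh.$$

From now on, $\tilde O$ hides powers of $\log h$. The plan is to build $h$ disjoint paths of length $h/\mathrm{polylog}\,h$, using $\tilde O(h^3)$ operations and $\tilde O(h^2)$ processes, and then to send half of the processes up all the paths together.

We first describe the construction as a card game, a relative of patience sorting. Cards have values in $(0,1)$, except for a *joker* of value 1. The player keeps an increasing *list* of cards that ends with the joker. Some cards of the list are *posts*. A *gap* is the interval between two consecutive posts.

In a *pass*, $D$ independent cards are dealt. Each is *blank* with probability at most $1/2$, and otherwise has a uniformly distributed value. A non-blank card *lands* on the first card of the list that exceeds it. The list does not change during the pass. Afterwards, for each gap, the first card of the pass that fell in that gap is inserted into the list, just before the card on which it landed. The game *fails* if some gap receives no card.

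A *sweep* consists of $k-1$ passes. At its end, one of the $k-1$ cards inserted into each gap is chosen as a new post, and the others are removed. Sweeps are grouped into *generations*.

- **Generation 0** starts with the single gap $(0,1)$ and consists of $\lg(2h)$ sweeps. Each sweep chooses the median card in each gap and retains the old posts. The result is $0=x_0^0<x_1^0<\dots<x_{2h}^0=1$, where $x_0^0$ is only a notional post.
- **Generation $g$**, for $1\le g\le h$, is one sweep with the gaps $(x_{j-1}^{g-1},x_j^{g-1})$, $g\le j\le 2h$. The new post $x_j^g$ is the largest card inserted into this gap. The old posts are then removed, except that the joker stays at the end of the list.

The player only needs to know where each card lands. Since $x_j^g$ exceeds all cards inserted earlier into its gap, it lands on $x_j^{g-1}$. Thus for each $j>h$ the posts $x_j^0,x_j^1,\dots$ form a *pile*, each card lying on the one before. These $h$ piles are disjoint.

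The posts follow a random average process. The gamma distribution used in the next proof is a known stationary law for the gaps of such processes [KG00, ZS02].

**Lemma 4.1.** *The game fails with probability $o(1)$.*

*Proof.* Whenever a gap receives no card, supply an extra card distributed uniformly in the gap. Then the relative positions of all inserted cards in their gaps are independent and uniform. A pass misses a given gap of length at least $1/(16h)$ with probability at most $e^{-L/32}$, and there are $\tilde O(h^2)$ pairs of a pass and a gap. So it suffices to show that, with probability $1-o(1)$, no gap is ever shorter than $1/(16h)$.

The median of $k-1$ uniform variables is within $1/L$ of $1/2$ except with probability $e^{-\Omega(L)}$. Hence with probability $1-o(1)$ all gaps of generation 0, including the final ones, have length at least $(1/2-1/L)^{\lg(2h)}\ge 1/(4h)$.

Let $\gamma_j^g=x_j^g-x_{j-1}^g$. For $j>g\ge1$,

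$$\gamma_j^g=B_j^g\,\gamma_j^{g-1}+(1-B_{j-1}^g)\,\gamma_{j-1}^{g-1},$$

where the $B_j^g$ are independent Beta$(k-1,1)$ variables. Define $\Gamma_j^g$ by the same recurrence with the same $B_j^g$, starting from independent Gamma$(k)$ variables $\Gamma_j^0$.

If $\Gamma$ is Gamma$(k)$ and $B$ is an independent Beta$(k-1,1)$ variable, then $B\Gamma$ and $(1-B)\Gamma$ are independent, with laws Gamma$(k-1)$ and Gamma$(1)$. By induction, for each $g$ the $\Gamma_j^g$ are independent Gamma$(k)$ variables. With probability $1-o(1)$ they all lie in $[k/2,2k]$.

On these events $\gamma_j^0\ge\Gamma_j^0/(8hk)$ for all $j$. The recurrence preserves this inequality, so $\gamma_j^g\ge1/(16h)$ for all $j$ and $g$. □

## 5 Computing with a Fixed Schedule

Everything from here on holds for both splitting rules. Call a node *shallow* if it is a root or a child of a root, and *deep* otherwise. The following counts apply to an operation that runs alone.

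- A FIND from a shallow node consists of two reads. From a deep node $x$, the third step is a CAS that replaces $x.parent$ by the grandparent of $x$, and the next two steps are reads.
- A SAMESET on shallow nodes takes four steps if they are in the same tree, and five if not. With a deep argument it takes at least seven.
- A UNITE on shallow nodes in different trees links them at its fifth step.

A *task* is a fixed list of operations to which the schedule allots steps at fixed times. For now, each task has its own process, and steps allotted after it finishes have no effect. A task that runs out of allotted steps is *suspended*. A task *holds* the nodes in its variables $u,v,w$ and the arguments of the operations it has not yet begun. Tasks run *in lockstep* if they take steps in round-robin order.

A *bit* is a pair of nodes used for nothing else. Its value is 1 if they have been united, and 0 otherwise. We *read* a bit by calling SAMESET on the pair. This changes nothing, and takes four steps for a 1 and five for a 0.

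Any task can be *guarded* by a bit. If the task is to be allotted $\sigma$ steps, prefix it with $\sigma$ reads of the bit and allot $4\sigma$ extra steps beforehand. If the bit is 1, the task runs as planned. If the bit is 0, the reads consume all $5\sigma$ steps, and the task is suspended before it starts.

A *quad* consists of four new nodes on which we do UNITE$(z_1,z_2)$ and UNITE$(z_3,z_4)$. We *arm* it by doing UNITE$(z_1,z_3)$, which makes exactly one of its nodes deep, whatever the ids. We *test* it by allotting 13 steps to the task

> SAMESET$(z_1,z_2)$; SAMESET$(z_3,z_4)$; unite the two nodes of a new bit.

The new bit becomes 1 exactly when no node of the quad is deep. We call the nodes of bits and quads *private*.

**Lemma 5.1.** *A Boolean circuit can be evaluated on given bits under a fixed schedule, using $O(1)$ tasks and private nodes per gate.*

*Proof.* For an OR gate, use two tasks that unite the nodes of the output bit, one guarded by each input. For a NOT gate, guard the arming of a quad by the input and then test the quad. □

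The circuits also need input from the forest. A *watch* on a shallow node $s$ uses an armed quad and the four tasks

> SAMESET$(s,s)$; SAMESET$(z_i,z_i)$ $\qquad(i=1,2,3,4)$,

run in lockstep. To *start* the watch, we allot each task two steps. To *finish* it, we allot each five more and then test the quad.

**Lemma 5.2.** *Let $x$ be the root of the tree containing $s$ when the watch starts. The test yields 1 exactly when $x$ is still a root when the watch finishes. The watch changes no non-private parent except possibly that of $s$. If $s$ is deep at the finish, the tasks hold no node above its great-grandparent.*

*Proof.* The first two steps set $u=x$. If $x$ is still a root, then $s$ is still shallow and the first SAMESET returns after two more steps. The remaining three steps make the deep node of the quad shallow.

Suppose $x$ is no longer a root. If $s$ is deep, the five steps are two reads, a CAS on $s.parent$, and two reads. These climb at most three levels. If $s$ is shallow, the five steps are a FIND returning a node other than $x$, a read of $x.parent$, and the first two reads of FIND$(x)$. In neither case is the quad touched. □

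To reuse a process we must know exactly where it is in its list of operations. Suppose the largest node $R$ is available through a fixed node $\rho$ that is either $R$ or a child of $R$.

**Lemma 5.3.** *Suppose a task is certain to finish within its allotment of $\sigma\ge1$ steps. We can append $O(\sigma^3)$ operations, and give a fixed schedule for them and for $O(\sigma^2)$ operations of a helper process, such that both processes end exactly at the ends of these operations. The added operations touch only $\rho$, $R$, and $O(\sigma^2)$ new nodes. Until the helper begins, they only read.*

*Proof.* We append *blocks*. Each consists of $N=O(\sigma)$ copies of SAMESET$(\rho,b)$, where $b$ is a new node for each block. The *position* of the process is the number of steps it has taken in the current block. After the task, the position lies in the known set $A=\{0,\dots,\sigma\}$.

Each copy takes five steps while $b$ is a singleton. By allotting up to four steps, we can shift $A$ to any desired alignment modulo 5. The helper then does UNITE$(\rho,b)$, in exactly five steps, after which each new copy takes four steps. A copy in which $r=0,1,2,3,4$ steps had been taken now needs $4,3,2,4,1$ more steps, respectively. For $r=3$, these are a read, a failed CAS, and two reads. For $r=4$, the copy reads $R.parent$ and returns false.

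A process at position $5i+r$ therefore needs $4N-\varphi(5i+r)$ steps to finish the block, where

$$\varphi(5i+r)=4i+(0,1,2,0,3)_r.$$

We allot $4N-\min\varphi(A)$ steps. The set of possible positions in the next block is then a translate of $\varphi(A)$.

The values of $\varphi(y)-4y/5$ lie in an interval of length $14/5$. Hence the diameter of $A$ never exceeds $\max\{\sigma,14\}$, and $N=O(\sigma)$ suffices.

Consider two positions at distance $d$. If $d\ge3$, align the lower one at $r=0$. Their distance becomes $\varphi(d)<d$, which is 0 if $d=3$. Aligning the lower one at $r=2$ turns distance 2 into 1. Aligning it at $r=3$ turns distance 1 into 3. Thus $O(\sigma)$ blocks merge any two positions, and $O(\sigma^2)$ blocks merge all of them. The last allotment then ends exactly at the end of the last block. □

## 6 Playing the Game

We represent a card by a set of nodes, whose largest node is its *head*. Landing will be a link from one head to another. The player is a circuit, evaluated by Lemma 5.1, that copies its state into new bits in every pass.

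The *candidates* of a pass are the joker and all cards dealt in earlier passes of the current and previous generations. They include every card on the list. Their number $W=\tilde O(h)$ is known in advance. The pass is played in *rounds* $t=2,\dots,D+W$. For each round $t$ and candidate $c$ there is a new node $P(t,c)$, called a *port*, and a task called a *holder*. The holder calls UNITE on a node of $c$ and the port. It takes its first two steps while the head of $c$ is still a root, so that its variable $u$ is this head. It then waits for round $t$.

The instance will have $n\le h^4$ nodes. This bounds $\lg n$ in the allotments below.

**Setting up.** Let $M=\tilde O(h^3)$ bound the number of nodes used for all other purposes. Two dedicated processes, each running alone, build sets of sizes $ML$ and $ML^2$ by adding one node at a time. Call their roots $J$ and $R$, and their last-added nodes $\iota$ and $\rho$. Both $\iota$ and $\rho$ are shallow. Node $J$ is the head of the joker.

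All holders of the joker, for all passes, take their first two steps, using $\iota$ as first argument. Then a third dedicated process does UNITE$(\iota,\rho)$.

We say the ids are *good* if the following hold:

1. $R$ is the largest node, and $J$ exceeds every node outside the two sets. In particular, $J$ becomes a child of $R$.
2. The conclusion of Lemma 3.2 holds for our instance.
3. The game, played with the cards defined below, does not fail.

The first condition has probability $1-O(1/L)$. In describing the execution we assume that the ids are good.

**Making the cards of a pass.** The player computes an ordering $\pi(1),\dots,\pi(W)$ of the candidates that begins with the list. Card $i$, for $1\le i\le D$, is to meet $\pi(j)$ in round $i+j$.

To arrange this, take a sorting network with $W$ lines and $O(\log^2W)$ levels [Bat68]. The player runs it on $\pi$ and records which comparators exchange their inputs. With these settings, the network leads input $j$ to output $\pi(j)$. For each round we make a copy of the network, with a new node for each line at each level. Each card also has a new node called its *tag*. We then do the following.

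1. Unite input $j$ of copy $t$ with the tag of card $t-j$, or with $\rho$ if there is no such card. In every copy, unite each node with the node at the next level to which the settings lead it. This takes four guarded tasks per comparator. Add padding nodes to each card so that it will have exactly $S$ nodes after the next stage. Here $S=\tilde O(h)$ is the same in all passes, and $S\ge4W$.
2. Make each tag shallow and start a watch on it. Unite each port $P(t,c)$ with output $c$ of copy $t$. Add to each card $W$ new nodes, its *sensors*. Finish the watches. If the root of a card has changed, declare the card blank and unite its tag with $\rho$, using a guarded task.
3. Make all the nodes used in stages 1 and 2 shallow, apart from private nodes.

Except for the watches, each operation here runs alone, so each link joins two roots. Every ancestor of one of these nodes was thus once the root of its tree, and depths are $O(\log h)$ by Lemma 3.2. An allotment of $O(\log h)$ steps therefore finishes each operation. To make a node $y$ shallow, it suffices to do SAMESET$(y,y)$ a total of $O(\log h)$ times.

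Port $P(i+j,\pi(j))$ now belongs to card $i$. The nodes of blank cards, and the ports belonging to no card, are children of $R$. From here on, "head" refers only to non-blank cards. The head of such a card is neither a port nor a sensor, so its ports and sensors are children of its head.

Given the earlier passes, the cards are disjoint sets of $S$ nodes whose ids have not been examined. Define the value of a card to be $(1-e^{-y})^S$, where $y$ is its largest id. This value is uniform in $(0,1)$. The card is blank exactly when its largest node is one of its $2W$ ports and sensors. This event has probability at most $1/2$ and is independent of the value.

These definitions make sense for all ids, if we treat the joker as larger than every card. They yield exactly the game of Section 4. By Lemmas 3.2 and 4.1, the ids are good with probability $1-o(1)$.

**Dealing.** Before the first round, we do three things for each new card.

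- Its holders for all later passes take their first two steps, using its tag as first argument. If the card is blank, they obtain $u=R$.
- We allot four steps to each of $\tilde O(1)$ tasks SAMESET$(\text{tag},\rho)$, called its *movers*. They are used in Section 7.
- We start a watch on each of its sensors.

In round $t$, each holder for that round is allotted three consecutive steps. Then, for each $i$ and $j$ with $i+j=t$, we finish the watch on the $j$th sensor of card $i$.

Each task belongs to the pass in which it is used, except that movers belong to no pass. In particular, a holder belongs to the pass containing its port. Tasks and nodes inherit the generation of their pass.

**Lemma 6.1.** *A pass of generation $g$ carries out the corresponding pass of the game, using $\tilde O(h^2)$ tasks and nodes. It changes no parent of an earlier head. When it ends:*

(a) *The parent of each of its heads is the head of the card on which that card lands. This is $J$ or a head from an earlier pass of generation $g-1$ or $g$.*

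(b) *The parent of any other non-private node of the pass is $R$, the head of its card, or the parent of that head.*

(c) *Its suspended tasks hold only private nodes, nodes of the pass, $J$, $R$, $\rho$, and heads of generations $g-2$ through $g$.*

*Proof.* Consider the three steps of a holder. By induction, the node $u$ that it holds is $R$ or a non-root.

If its port is a child of $R$, the holder either returns or does a failed CAS on $u.parent$.

If its port belongs to a card whose head $x$ is still a root, the holder finds $x$ in two steps and does a match between $x$ and $u$. If $x<u$, it links $x$ to $u$. Otherwise its CAS fails, since $u$ is not a root. The card meets the list in increasing order, so it is linked to the first list card exceeding it, which is at the latest the joker.

If the card has already landed, the port is deep, and the third step changes only the parent of the port.

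By Lemma 5.2, the watches change only the parents of sensors and private nodes, and they report where each card landed. Statements (a)–(c) follow. In (c), the highest node that a watch can hold is the grandparent of a head.

The player receives $\tilde O(h^2)$ bits. Each of the $\tilde O(h)$ items it must compute is obtained by scanning $\tilde O(h)$ others, or by running the sorting network once. So its circuit has $\tilde O(h^2)$ gates. The networks, cards, ports, and watches obey the same bound. □

The cleanups of the next section do not disturb this proof. Before generation $g$ is played, they change parents only in generations $g-2$ and earlier, and they never change the parent of a child of $R$.

## 7 Reusing Processes

So far we have used $\tilde O(h^3)$ processes, and we can afford only $\tilde O(h^2)$. To reuse a process we must finish its task. But the finds of a suspended task would climb the piles and split them.

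We therefore flatten the piles ourselves, except for one card in every $q=\tilde O(1)$. For each such card we leave a CAS pending that will later restore the pile. This exploits an anomaly noted in [JT21, Section 4]: a delayed CAS can give a node a parent that is no longer one of its ancestors in the current forest.

A mover of a non-blank card holds its head $x$. Once $x$ has landed, the next four steps of the mover are a read of $x.parent$ and, if $x$ is deep, the first three steps of FIND$(x)$. These replace the parent of $x$ by its grandparent. If $x$ is shallow, they change nothing.

To *bump* a generation, take one unused mover of each of its cards, allot each three steps, and then allot each one more. This simultaneously replaces the parent of every head of the generation by its grandparent. To *lift* a generation, bump it enough times to make all its heads children of $R$. Movers stay suspended until the end of the whole construction.

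Let $\tau=Ck$ for a sufficiently large constant $C$, and let $q=\tau+6$. We identify each post with its head and drop the pile index $j$. The posts $x^a$, where $a$ is a positive multiple of $q$, are the *anchors*.

After generation $a+4$ has been played, we do the following *cleanup at $a$*. Just before the first cleanup, we also lift generations 0, 1, and 2.

1. Bump generation $a+3$ twice, and then generation $a$ twice. Lift generations $a-2$, $a-1$, $a+1$, and $a+2$.
2. For $f=a-3,a-4,\dots,a-q+4$ in turn: allot one step to every task of generations $a$, $a+1$, and $a+2$; bump generation $a$; lift generation $f$.
3. Begin one more bump of generation $a$, but withhold the fourth steps. Lift generation $a-q+3$.
4. Allot $\tau$ steps to every task of generations $a-q+3$ through $a-1$.

**Lemma 7.1.** *The cleanup at $a$ finishes all tasks of generations $a-q+3$ through $a+2$. It uses $\tilde O(1)$ bumps per lift, and afterwards:*

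(i) *Every head of a generation up to $a+2$ that contains no anchors is a child of $R$.*

(ii) *In a generation up to $a$ that contains anchors, the parent of each head is a head of that generation, a child of $R$, or $R$.*

(iii) *In each pile, $x^{a+3}.parent=x^a$. Heads of generations after $a+3$ have the parents on which they landed.*

(iv) *If $a\ge2q$, then in each pile $x^a.parent=x^{a-q+3}$, and the withheld step is* CAS$(x^a.parent,\,x^{a-q+3},\,x^{a-q})$.

*No later pass or cleanup changes $x^a.parent$.*

*Proof.* We use induction on $a$. The parent of a head is always $J$, $R$, or a head from an earlier pass. Let $\kappa=\tilde O(1)$ bound the number of passes in a generation. By (i) and (ii) for the previous cleanup, or by the initial lifts, every head has depth at most $(q+5)\kappa+2$. A bump reduces the depth of each deep head of the generation, so this many bumps suffice for a lift.

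After stage 1, each pile has $x^{a+3}.parent=x^a$ and $x^a.parent=x^{a-3}$. Every head of generation $a$ has as parent $J$, $R$, or a head of generations $a-3$ through $a$.

Call a node *open* if it is $R$, a child of $R$, a private node, or a node of generation $a$, $a+1$, or $a+2$. A child of $R$ stays one. We claim that the following hold at the start of iteration $f$ of stage 2.

- The tasks being run hold only open nodes.
- The parent of every open node is open, except that a head of generation $a$ may have a head of generation $f$ as parent.
- In each pile, $x^a.parent=x^f$.

For $f=a-3$ these follow from stage 1 and Lemma 6.1.

In one step, a task reads the parent of an open node, or tries to make one open node the parent of another. So it acquires only an open node or a head of generation $f$, and it changes no parent of a node that is not open.

Nor can it change $x^a.parent$. The expected value in its CAS was obtained in an earlier iteration or before the cleanup, and a bump has changed $x^a.parent$ since then.

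The heads of generation $f$ still have their original parents. Hence the bump makes $x^a.parent=x^{f-1}$, and leaves each head of generation $a$ with a parent that is open or is a head of generation $f$ or $f-1$. The lift then makes the heads of generation $f$ open. This proves the claim.

A find by one of these tasks visits at most one node that is not a head, then at most $k-1$ heads of generation $a$, and then a child of $R$. So it takes $O(k)$ steps. Every find on non-private nodes now returns $R$, so each operation ends after $O(1)$ further finds. A task contains $O(1)$ such operations and $O(\log h)$ operations on private nodes, each of the latter taking $O(1)$ steps. Stage 2 has $q-6=\tau$ iterations, so all these tasks finish if $C$ is large enough.

After stage 2 we have $x^a.parent=x^{a-q+3}$. If $a\ge2q$, the parent of $x^{a-q+3}$ is $x^{a-q}$, by (iii) for the previous cleanup. Thus stage 3 establishes (iv). The lifts establish (i) and (ii), and (iii) has held since stage 1.

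By Lemma 6.1, the tasks of stage 4 can reach only private nodes, nodes of their own generations, heads of generations $a-q+1$ through $a-1$, and $J$, $R$, $\rho$. All these heads are now children of $R$. Hence these tasks finish within $\tau$ steps and touch no anchor.

Finishing a task may alter old bits, but the player no longer uses them. Finally, later cleanups do not bump generation $a$, and the tasks they run never hold $x^a$. □

**Theorem 7.2.** *There is a constant $c$ such that the following holds for either one-try or two-try splitting. For every sufficiently large power of two $h$ and every $p\ge h^2\lg^c h$, there is an oblivious instance with $p$ processes, $n\le h^3\lg^c h$ nodes, and $m$ operations, where $ph\le m\le ph\lg^c h$, on which the work is at least $ph^2/\lg^c h$ with probability $1-o(1)$ as $h\to\infty$.*

*Proof.* Let $a^*$ be the largest multiple of $q$ with $a^*+4\le h$. Play generations 0 through $a^*+4$, doing all the cleanups. After each cleanup, apply Lemma 5.3 to the tasks it finished, and assign their processes to new tasks. One helper process serves for all of them. The timetable does not depend on the ids, so this assignment can be fixed in advance.

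There are $\tilde O(h)$ passes, and each task is allotted $\tilde O(1)$ steps. So this part of the instance has $\tilde O(h^3)$ nodes and operations, including the set-up. In particular $n\le h^4$.

Next we count processes. There are $\tilde O(h^2)$ movers and $\tilde O(h^2)$ holders of the joker in all. Any other task of generation $g\ge3$ starts no earlier than generation $g-1$, and its process is released before generation $g+q+2$, if the game lasts that long. Each generation has $\tilde O(h^2)$ tasks. Thus $\tilde O(h^2)$ processes suffice, which is at most $p/2$ if $c$ is large.

Now execute all the withheld steps. If the ids are good, Lemma 7.1 shows that each of the $h$ piles becomes a path

$$x^{a^*+4}\to x^{a^*+3}\to x^{a^*}\to x^{a^*-q}\to\dots\to x^{q}$$

of parent pointers. The tag of the card $x^{a^*+4}$ is its head or a child of its head.

Take $\lfloor p/2\rfloor$ unused processes. Give each the same list of operations: SAMESET$(y,y)$ for the tag $y$ of every card of generation $a^*+4$. Run them in lockstep until they finish. They all read the same values, and FIND ignores the result of its CAS. So each takes as many steps as it would if it ran alone.

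A find running alone reads the parent field of every node that is an ancestor of its argument when it starts. A splitting step can remove only the node $v$ from the ancestors of any node, and $v.parent$ has just been read. It follows that each of these processes reads the parent field of every anchor in the $h$ piles. The work is therefore at least

$$\lfloor p/2\rfloor\cdot h\cdot a^*/q=ph^2/\mathrm{polylog}\,h .$$

These processes do $\lfloor p/2\rfloor(k-1)D$ operations, which gives the bounds on $m$. We complete the schedule by running all processes in round-robin order for long enough that every operation finishes. □

In Theorem 7.2 we have $np/m\le h^2\lg^c h$. So the cost per operation is at least $\sqrt{np/m}/\mathrm{polylog}\,h$, whereas under the independence assumption it would be $O(\log h)$ for two-try splitting. Taking $h$ as large as possible gives the following.

**Corollary 7.2.1.** *For every sufficiently large $p$ and either splitting rule, there is an oblivious instance with at most $p^{3/2}\,\mathrm{polylog}\,p$ nodes and operations on which the work is at least $m\sqrt p/\mathrm{polylog}\,p$ with probability $1-o(1)$. In particular, the factor $\sqrt p$ in Theorem 3.5 is best possible up to polylogarithmic factors.*

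## 8 Remarks

An oblivious adversary does not supply the independence assumed in [JT16]. With two-try splitting and $n$ polynomial in $p$, the worst-case expected cost per operation against such an adversary is $\sqrt p$, up to polylogarithmic factors. Our results do not affect the theorems of [JT16] under their stated assumption, or the rank-based algorithms of [JT21].

Theorem 3.5 needs some restriction on the adversary. Let process $i$ do UNITE$(y_0,y_i)$ and then SAMESET$(y_1,y_1)$. A scheduler that knows the ids can run the unites one at a time, in increasing order of $y_i$. This puts all the nodes larger than $y_0$ on one path. Running the queries in lockstep then costs $\Omega(p^2)$ expected work, for a total of only $2p$ operations.

We leave two questions open. First, our upper bound uses the second try in Lemma 3.4, and we do not know whether it holds for one-try splitting. Second, our lower bound uses exact step counts for the code in Section 2, and it delays some processes for a long time. We do not know the cost of the algorithm under a round-robin or uniformly random schedule.
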